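# What slope conditions for Hölder error bounds can certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hölder error bound can be certified by two infinitesimal conditions. The conventional one compares the slope of a function with its value, and the alternative one compares it with the distance to the solution set. The error bound, the alternative condition and the conventional condition thus attach three exponents $a\le b\le c$ to a function at a point. We ask which values they can take jointly when the function is real analytic. We find all pairs $(a,b)$ for an inequality $f\le0$, and all triples $(a,b,c)$ at a local minimizer. Both lists involve new restrictions, and every entry is realized by an explicit polynomial in at most six variables. In particular, every rational number strictly between $1/3$ and $1/2$ is the exact order of the error bound for some polynomial inequality, but neither condition ever certifies an exact order in this range.

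**AMS classification:** 49J52; 26D10; 32B20; 90C31

## 1. Introduction

Lower estimates for slopes and subgradients are the standard way of establishing nonlinear error bounds; see [2,4,5,12,17]. Cuong and Kruger [5] arrange these estimates in two families, *conventional* and *alternative*. They show that the alternative conditions are locally the weaker ones, and that both families characterize Hölder error bounds of convex functions. Without convexity, each family may certify a worse order than the true one. This paper determines the possible losses for analytic functions.

For a function $f$ defined near $\bar x\in\mathbb R^n$, we write
$$[f\le0]:=\{x\mid f(x)\le0\},\qquad d(x)=d_f(x):=d(x,[f\le0]),$$
and define $[f>0]$ similarly. When $f$ is $C^1$, its local slope and its Fréchet and Clarke subdifferential slopes all equal $\|\nabla f(x)\|$. The Hölder versions of the properties in [5] then take the following form.

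**Definition 1.1.** Suppose $f$ is $C^1$ near $\bar x$, $f(\bar x)=0$, and $p\ge1$. The function $f$ satisfies $(A_p)$, $(B_p)$ or $(C_p)$ at $\bar x$ if there is an $\eta>0$ such that, respectively,
$$\eta\, d(x)^p\le f(x),\tag{$A_p$}$$
$$\eta\, d(x)^{p-1}\le\|\nabla f(x)\|,\tag{$B_p$}$$
$$\eta\, f(x)^{1-1/p}\le\|\nabla f(x)\|\tag{$C_p$}$$
for all $x\in[f>0]$ near $\bar x$.

Thus $(A_p)$ is the local error bound of order $1/p$. Condition $(B_p)$ is the alternative sufficient condition for it, and $(C_p)$, a Łojasiewicz gradient inequality, is the conventional one. All three become weaker as $p$ grows.

**Definition 1.2.** A function $f$ is *admissible* at $\bar x$ if it is real analytic near $\bar x$ and $\bar x\in\operatorname{bd}[f\le0]$. Its *error bound exponent* $a$, *alternative exponent* $b$ and *conventional exponent* $c$ are the infima of all $p\ge1$ for which $(A_p)$, $(B_p)$ and $(C_p)$ hold, respectively.

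One always has $a\le b\le c$. Both inequalities can be strict: the polynomial $y^8-y^2z^2$ has exponents $(8/3,10/3,8)$ at the origin. Our question is:

*Which combinations of the three exponents occur?*

Earlier work mostly identifies situations in which they coincide. This is so for convex functions [5, Corollary 5.5], [12], and at isolated minimizers, by results of Gwoździewicz [10] and Pham [15]. Josz and Ouyang [11] extend the equality $a=c$ to certain minimizers that form a group orbit. At a local minimizer of a $C^2$ function, $(A_2)$, $(B_2)$ and $(C_2)$ are all equivalent to the Morse–Bott property [16]; see also [7].

For the exponent $c$ on its own, gaps above the value $2$ appear in [16, Appendix B], and a related Morse–Bott dichotomy is studied in [1]. The possible values of a single exponent have been investigated for isolated complex plane curve singularities [9]. The closest result linking unequal exponents is due to Liu, Pan, Wu and Yang [13, Proposition 2.2], whose argument gives $b\ge3-2/c$ at a critical point. We know of no description of the joint range.

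Our answer consists of two theorems.

(i) At a local minimizer (Theorem 4.1), the possible triples are $(2,2,2)$ and the rational triples with
$$4\le a\le b,\qquad 5-\frac4c\le b\le a+1-\frac ac.$$

(ii) For a general inequality (Theorem 5.3), the possible pairs $(a,b)$ are $(1,1)$, $(2,2)$, and the rational pairs with $a\ge2$ and $\beta(a)\le b<a+1$, where
$$\beta(a):=\begin{cases}7/3&\text{if }a=2,\\ 2+a/2&\text{if }2<a<3,\\ a&\text{if }a\ge3.\end{cases}\tag{1.1}$$

The middle line of (1.1) shows that, on a whole interval of exponents, the alternative condition loses a definite amount for every analytic function.

Section 2 collects standard facts and introduces two auxiliary polynomials. Section 3 proves the restrictions on the exponents. Sections 4 and 5 complete the classifications for minimizers and inequalities, respectively.

## 2. Preliminaries

From now on $\bar x=0$. Norms are Euclidean, $B_r(x)$ is the open ball, and $s_+:=\max\{s,0\}$. We write $F\lesssim G$ if $F\le KG$ for a constant $K$ at all points under consideration that are sufficiently close to the origin. The notation $F\asymp G$ means $F\lesssim G\lesssim F$.

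Since $d(x)\le\|x\|$, the properties in Definition 1.1 depend only on the germ of $f$. They are invariant under local diffeomorphisms and under multiplication of $f$ by a positive number.

The first lemma gathers known facts. Rationality of exponents of this kind goes back to Bochnak and Risler [3].

**Lemma 2.1.** *Let $f$ be admissible.*

*(i) Each of $(B_p)$ and $(C_p)$ implies $(A_p)$.*

*(ii) The numbers $a,b,c$ are rational, and $(A_a)$, $(B_b)$, $(C_c)$ hold.*

*(iii) $a\le b\le a+1-a/c\le c$. In particular, $b<a+1$.*

*(iv) If $f(x)=O(\|x\|^\nu)$, then $c\ge\nu$.*

*Proof.* (i) This is [5, Corollaries 4.2 and 5.2] with $\varphi(t)=Kt^{1/p}$ and $K$ large.

(ii) By the Łojasiewicz gradient inequality [14], $(C_p)$ holds for some $p$. Let $(F,G)$ be one of the pairs $(d,f)$, $(d,\|\nabla f\|)$, $(f,\|\nabla f\|)$. For small $r>0$ and $s>0$, set
$$\mu(r,s):=\min\{G(x)\mid\|x\|\le r,\ F(x)\ge s\},$$
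with $\min\emptyset:=1$. This function is positive, bounded and globally subanalytic. By the theorem on piecewise uniform asymptotics [6, 5.2], for each $r$ we have $\mu(r,s)\asymp s^{e(r)}$ as $s\downarrow0$, where $e(r)$ ranges over a finite set of rational numbers. For $e\ge0$, the estimate $F^e\le KG$ holds on $\overline B_r(0)\cap[f>0]$ for some $K$ if and only if $e\ge e(r)$. Hence the least locally valid exponent is $\min_r e(r)$.

(iii) By (i), $a\le b$ and $a\le c$. By (ii), $\|\nabla f\|\gtrsim f^{1-1/c}\gtrsim d^{a-a/c}$ on $[f>0]$, which gives the second inequality. The third is equivalent to $(c-a)(1-1/c)\ge0$.

(iv) Put $\psi:=f_+^{1/c}$. By $(C_c)$, there is an $\eta>0$ with $\|\nabla\psi\|>\eta$ on $[f>0]$ near $0$. For small $r$, choose $x_0\in[f>0]$ with $\|x_0\|<r/2$, and let $y$ maximize $\psi-\eta\|\cdot-x_0\|$ on $\overline B_r(0)$. The maximum is positive, so $f(y)>0$. An interior maximizer would satisfy $\|\nabla\psi(y)\|\le\eta$. Thus $\|y\|=r$ and $f(y)\ge(\eta r/2)^c$, which forces $c\ge\nu$. ∎

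If $\nabla f(0)=0$, the analytic splitting lemma (see, e.g., [7]) provides local coordinates in which
$$f(u,z,v)=\|u\|^2-\|z\|^2+g(v),\qquad g\text{ analytic},\quad g(v)=O(\|v\|^3).\tag{2.1}$$
Any of the three groups of variables may be absent.

**Lemma 2.2.** *Let $f$ be admissible and of the form (2.1).*

*(i) If $z$ is present, then $a\le2$.*

*(ii) If $g\le0$ near $0$, then $c\le2$. Otherwise, $g$ is admissible and $c\ge3$.*

*(iii) If $z$ is absent, $g$ is admissible and $p\ge2$, then each of $(A_p)$, $(B_p)$, $(C_p)$ holds for $f$ if and only if it holds for $g$.*

*Proof.* (i) Increasing $\|z\|$ by $\sqrt f$ leads into $[f\le0]$.

(ii) If $g\le0$, then $f\le\|u\|^2\le\|\nabla f\|^2$. Otherwise, restricting $(C_c)$ to $u=0$, $z=0$ gives $(C_c)$ for $g$, and Lemma 2.1(iv) applies.

(iii) We have $d_f(0,v)=d_g(v)$, so each property passes from $f$ to $g$. For the converse, note that
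$$d_f(u,v)\le\|u\|+d_g(v),\qquad f\le\|u\|^2+g_+,\qquad\|\nabla f\|\asymp\|u\|+\|\nabla g\|.$$
These relations transfer $(B_p)$ and $(C_p)$, and also $(A_p)$ at points with $g(v)>0$. If $g(v)\le0<f(u,v)$, then $d_f\le\|u\|-\sqrt{-g(v)}\le\sqrt f$. ∎

Our examples contain a real variable $t$ whose role is to supply a small scale
$$\tau:=t^N.$$
In each example, the even integer $N$ is chosen so that $Nr$ is an even integer for each of the finitely many rational exponents $r\ge0$ of $\tau$ that occur. All these powers $\tau^r$ are then polynomials in $t$, with $\tau^0:=1$. We also take $N$ so large that
$$\tau^{r}/|t|\le\tau^{r'}\qquad(0<|t|<1)\tag{2.2}$$
for the finitely many pairs $r>r'$ for which this is needed. This makes derivatives in $t$ harmless.

For a rational $\varepsilon\ge0$, define
$$Q_\varepsilon(t,s):=\int_0^s\big((\xi-\tau)^2+\tau^{2+\varepsilon}\big)d\xi,\qquad P_\varepsilon(t,s):=\int_0^s\xi\big((\xi-\tau)^2+\tau^{2+\varepsilon}\big)d\xi.$$
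A prime denotes the derivative in $s$. The parameter $\varepsilon$ controls the slope at $s=\tau$ without affecting the size of the function.

**Lemma 2.3.** *Write $Q=Q_\varepsilon$ and $P=P_\varepsilon$.*

*(i) $Q$ has the sign of $s$, $|Q|\asymp|s|(s^2+\tau^2)$, and $Q'\ge\tau^{2+\varepsilon}$. If $s>3\tau$, then $Q\asymp s^3$ and $Q'\asymp s^2$.*

*(ii) $P\asymp s^2(s^2+\tau^2)$ and $sP'\gtrsim P^{1+\varepsilon/4}$.*

*(iii) At $s=\tau>0$, we have $Q'=\tau^{2+\varepsilon}$, $P'=\tau^{3+\varepsilon}$, $|\partial_tQ|\lesssim\tau^3/|t|$ and $|\partial_tP|\lesssim\tau^4/|t|$.*

*Proof.* Integration gives
$$Q=s\Big(\frac{s^2}3-s\tau+\tau^2+\tau^{2+\varepsilon}\Big),\qquad P=s^2\Big(\frac{s^2}4-\frac{2s\tau}3+\frac{\tau^2}2+\frac{\tau^{2+\varepsilon}}2\Big).$$
In each bracket, the first three terms form a positive definite quadratic form in $(s,\tau)$. This proves everything except the last estimate in (ii).

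If $|s-\tau|\ge\tau/2$, then $(s-\tau)^2\gtrsim s^2+\tau^2$, so $sP'\gtrsim P$. Otherwise, $P\asymp\tau^4$ and $sP'\gtrsim\tau^{4+\varepsilon}$. ∎

## 3. Relations between the exponents

The first proposition bounds the conventional exponent in terms of the alternative one.

**Proposition 3.1.** *Let $f$ be admissible.*

*(i) If $\nabla f(0)=0$, then $a\ge2$ and $b\ge3-2/c$.*

*(ii) If $f\ge0$ near $0$ and $f(x)=O(\|x\|^4)$, then $a\ge4$ and $b\ge5-4/c$.*

*Proof.* Put $\nu:=2$ in (i) and $\nu:=4$ in (ii). We first show that
$$f\lesssim d\,\|\nabla f\|+d^\nu\quad\text{on }[f>0].\tag{3.1}$$
Let $x_0$ be a point of $[f\le0]$ nearest to $x$, and set $h(s):=f(x_0+s(x-x_0))$. Then $h(0)=0$, $h(1)=f(x)$ and $h'(1)\le d(x)\|\nabla f(x)\|$.

In case (i), Taylor's formula gives $h(1)=h'(1)+O(d^2)$.

In case (ii), $h\ge0$, so $h'(0)=0$. Hence $h(s)=\alpha_2s^2+\alpha_3s^3+R(s)$, where $R$ and $R'$ are $O(d^4)$ on $[0,2]$. It follows that
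$$h'(1)-h(1)=\alpha_2+2\alpha_3+O(d^4)=\tfrac14h(2)+O(d^4).$$
Since $h(2)\ge0$, this proves (3.1).

Suppose $a<\nu$. Then $d^\nu=o(f)$, and (3.1) yields $f\lesssim d\|\nabla f\|\lesssim f^{1/a}\|\nabla f\|$. Thus $c\le a<\nu$, contrary to Lemma 2.1(iv). Hence $b\ge a\ge\nu$.

Substituting $(B_b)$ into (3.1), we obtain
$$f\lesssim\|\nabla f\|^{b/(b-1)}+\|\nabla f\|^{\nu/(b-1)}\lesssim\|\nabla f\|^{\nu/(b-1)}.$$
Therefore $1-1/c\le(b-1)/\nu$, as claimed. ∎

The next proposition is the source of the middle line of (1.1). The general theory derives $(A_r)$ from $(B_r)$. Under the assumptions below, the weaker condition $(B_{2+r/2})$ suffices.

**Proposition 3.2.** *Suppose $f$ is $C^4$ near $0$, $f(x)=O(\|x\|^4)$, and $(A_p)$ holds for some $p<4$. If $r\in\,]2,4[$ and $(B_{2+r/2})$ holds, then $(A_r)$ holds.*

*Proof.* We may assume that $p>1$. After multiplying $f$ by a positive constant, choose $\delta>0$ such that $\|D^4f\|\le1$ on $\overline B_{3\delta}(0)$ and both assumed inequalities hold on $\overline B_\delta(0)\cap[f>0]$. Define
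$$\rho(x):=\max_{0\le j\le3}\|D^jf(x)\|^{1/(4-j)}.$$
By Taylor's formula,
$$\|D^jf(y)\|\le\sum_{i=0}^{4-j}\frac{\rho(x)^{4-j-i}\|y-x\|^i}{i!}\le\big(\rho(x)+\|y-x\|\big)^{4-j},\qquad0\le j\le3.\tag{3.2}$$
Thus $\rho$ is 1-Lipschitz and $\rho(x)\le\|x\|$. Also $\rho>0$ on $[f>0]$.

*Step 1: $f=o(\rho^4)$ on $[f>0]$.* Let $f(x)>0$ and write $\rho=\rho(x)$. By (3.2), $\|\nabla f\|\le8\rho^3$ on $B_\rho(x)$. Since $f(x)\le\rho^4$, we get $d(x)\ge f(x)/(8\rho^3)$. Now $(A_p)$ gives
$$\big(f(x)/\rho^4\big)^{p-1}\lesssim\rho^{4-p}\to0\quad\text{as }x\to0.$$

*Step 2: $d\lesssim\sqrt f/\rho$ on $[f>0]$.* We claim that, for some $\kappa\in\,]0,1]$ and all $x\in[f>0]$ near $0$,
$$\lambda_{\min}(D^2f(x))\le-\kappa\rho(x)^2.\tag{3.3}$$
Otherwise, there are $x_k\to0$ in $[f>0]$ with $\liminf\lambda_{\min}(D^2f(x_k))/\rho_k^2\ge0$, where $\rho_k:=\rho(x_k)$. By (3.2), the functions
$$f_k(\xi):=\rho_k^{-4}f(x_k+\rho_k\xi)$$
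are bounded in $C^4$ on the closed unit ball. A subsequence converges in $C^3$ to a function $h$ satisfying
$$h(0)\ge0,\qquad D^2h(0)\succeq0,\qquad\max_{0\le j\le3}\|D^jh(0)\|=1.$$
Step 1 and the Lipschitz property of $\rho$ give $h\le0$. Hence $0$ maximizes $h$, and $h(0)$, $Dh(0)$ and $D^2h(0)$ all vanish. The cubic form $D^3h(0)$ is then odd and nonpositive, so it vanishes as well. This contradiction proves (3.3).

Let $e$ be a unit eigenvector for the least eigenvalue of $D^2f(x)$, with sign chosen so that $\langle\nabla f(x),e\rangle\le0$. Since $\|D^3f\|\le2\rho$ on $B_\rho(x)$, we have
$$f(x+se)\le f(x)-\tfrac14\kappa\rho^2s^2\qquad\text{for }0\le s\le\kappa\rho/4.$$
By Step 1, the value $s:=2\sqrt{f(x)/\kappa}\,/\rho$ lies in this range when $x$ is near $0$. Thus $d(x)\le s$.

*Step 3: $f\lesssim\rho^\gamma$ on $[f>0]$, where $\gamma:=2r/(r-2)$.* Fix $x\in[f>0]$ with $\|x\|\le\delta/2$. Let $y$ maximize
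$$y'\mapsto f(y')\big(\rho(x)+\|y'-x\|\big)^{-\gamma}$$
on $\overline B_\delta(0)$, and put $R:=\rho(x)+\|y-x\|$. Then $f(y)>0$ and $\rho(y)\le R\le2\delta$. Since $f(x)/\rho(x)^\gamma\le f(y)/R^\gamma$, it suffices to bound $f(y)/R^\gamma$ independently of $x$.

If $\|y\|=\delta$, then $R\ge\delta/2$ and the bound is immediate.

If $\|y\|<\delta$, maximality gives $\|\nabla f(y)\|\le\gamma f(y)/R$. Moreover, $f(y)\le R^4$ and $\|D^2f\|\le4R^2$ on $B_R(y)$. Put $s:=\sqrt{f(y)}/(2\gamma R)$, so that $s\le R/(2\gamma)$. For $\|y'-y\|\le s$,
$$f(y')\ge f(y)-\frac{\gamma f(y)s}R-2R^2s^2\ge f(y)\Big(\frac12-\frac1{2\gamma^2}\Big)>0.$$
Hence $d(y)\ge s$, and $(B_{2+r/2})$ yields
$$\big(\sqrt{f(y)}/R\big)^{1+r/2}\lesssim f(y)/R.$$
This rearranges to $f(y)\lesssim R^\gamma$.

Steps 2 and 3 give $d\lesssim f^{1/2-1/\gamma}=f^{1/r}$. ∎

**Remark 1.**

(i) For $\nu=2$, estimate (3.1) and its use to pass from $(B_b)$ to a gradient inequality are as in [13, Proposition 2.2]. At a minimizer, nonnegativity at the reflected point $2x-x_0$ gains two further orders.

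(ii) The scale $\rho$ is a variant of the one used by Fefferman and Phong [8] for nonnegative functions. Step 1 shows that the error bound makes $-f$ asymptotically nonnegative on this scale. The weighted maximization in Step 3 is a familiar point-selection device.

## 4. Error bounds at local minimizers

**Theorem 4.1.** *Let $a,b,c\ge1$. The following assertions are equivalent:*

*(i) $(a,b,c)$ is the triple of exponents of an admissible function at a local minimizer;*

*(ii) $(a,b,c)$ is the triple of exponents of a nonnegative polynomial on $\mathbb R^4$ at the origin;*

*(iii) either $(a,b,c)=(2,2,2)$, or $a,b,c$ are rational and*
$$4\le a\le b,\qquad5-\frac4c\le b\le a+1-\frac ac.\tag{4.1}$$

*Proof.* The implication (ii) ⇒ (i) is trivial.

(i) ⇒ (iii). In (2.1), the variable $z$ is absent and $g\ge0$. The cubic part of $g$ therefore vanishes, and $g(v)=O(\|v\|^4)$. If $g\equiv0$, the triple is $(2,2,2)$. Otherwise, all exponents of $f$ and $g$ are at least $2$ by Proposition 3.1(i), so the two triples agree by Lemma 2.2(iii). Apply Proposition 3.1(ii) and Lemma 2.1 to $g$.

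(iii) ⇒ (ii). The polynomial $x_1^2$ realizes $(2,2,2)$. Now assume (4.1), which implies $c\ge a$ and $b<a+1$. Set
$$m:=\lfloor a/2\rfloor,\qquad\lambda:=\frac{4m}a-1\in[0,1],\qquad\varepsilon:=\frac{4(b-a)}a,\qquad\varepsilon':=1-\frac4c.$$
Define polynomials in $(t,y,w,z)$ by
$$E:=\tau^\lambda w-y^m,\qquad F:=E^2+P_\varepsilon(t,w),\qquad G:=P_{\varepsilon'}(t,z),\qquad f:=F+G.$$
By Lemma 2.3(ii), $f$ is nonnegative and vanishes exactly on the $t$-axis. Thus $d\asymp|y|+|w|+|z|$.

*The three inequalities.* Lemma 2.3(ii) gives $w^2\lesssim F^{1/2}$ and $\tau|w|\lesssim F^{1/2}$. Hence
$$\tau^\lambda|w|=(\tau|w|)^\lambda(w^2)^{(1-\lambda)/2}\lesssim F^{(1+\lambda)/4}=F^{m/a}.$$
Since $m/a\le1/2$, we also get $|y|^m\le|E|+\tau^\lambda|w|\lesssim F^{m/a}$. Therefore
$$|y|+|w|\lesssim F^{1/a},\qquad|z|\lesssim G^{1/4},\tag{4.2}$$
and $(A_a)$ holds.

By Lemma 2.3(ii) again,
$$y\,\partial_yf+mw\,\partial_wf=2mE^2+mwP_\varepsilon'(t,w)\gtrsim F^{1+\varepsilon/4}=F^{b/a},$$
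$$z\,\partial_zf\gtrsim G^{1+\varepsilon'/4}=G^{5/4-1/c}.$$
Together with (4.2), this gives
$$\|\nabla f\|\gtrsim F^{(b-1)/a}+G^{1-1/c}\gtrsim(|y|+|w|)^{b-1}+|z|^{4-4/c}.$$
By (4.1), $(b-1)/a\le1-1/c$ and $4-4/c\le b-1$. So $(C_c)$ and $(B_b)$ hold.

*Exactness of $a$ and $b$.* Let $t\downarrow0$ along the curve
$$z=0,\qquad w=\tau,\qquad y=\big(\tau^{1+\lambda}+\tfrac12\tau^{3+\varepsilon-\lambda}\big)^{1/m}.$$
Here $E=-\frac12\tau^{3+\varepsilon-\lambda}$. As $3+\varepsilon-\lambda\ge2\ge1+\lambda$, we have
$$d\asymp y\asymp\tau^{4/a},\qquad f\asymp\tau^4.$$
Lemma 2.3(iii) gives $\partial_wf=2\tau^\lambda E+\tau^{3+\varepsilon}=0$. Also $\partial_zf=0$, while
$$|\partial_yf|=2m|E|y^{m-1}\asymp\tau^{4+\varepsilon-4/a}=\tau^{4(b-1)/a},\qquad|\partial_tf|\lesssim\tau^4/t.$$
Since $b-1<a$, condition (2.2) shows that $\|\nabla f\|\asymp\tau^{4(b-1)/a}$. Thus $f\asymp d^a$ and $\|\nabla f\|\asymp d^{b-1}$ on this curve.

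*Exactness of $c$.* On the curve $y=w=0$, $z=\tau$, Lemma 2.3 and (2.2) give $f\asymp\tau^4$ and $\|\nabla f\|\asymp\tau^{3+\varepsilon'}\asymp f^{1-1/c}$. ∎

**Remark 2.**

(i) Each exponent separately ranges over $2$ and all rational numbers from $4$ on. The triples arising at isolated minimizers [10,15] and for convex functions [5,12] lie on the diagonal $a=b=c$.

(ii) If $a=4$, then $b=5-4/c$. For quartic growth, each slope exponent therefore determines the other, and either both are exact or neither is.

(iii) If $a=b\in\,]4,5[$, then $c$ can be any rational number in $[a,4/(5-a)]$. If $a=b\ge5$, then $c$ can be any rational number from $a$ on. So the alternative condition can be exact while the conventional one certifies only an arbitrarily small order.

## 5. Error bounds for inequalities

When $f$ may change sign, error bound exponents between $2$ and $4$ appear. The next two propositions provide the examples.

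**Proposition 5.1.** *Let $a,b$ be rational with $2<a<3$ and $2+a/2\le b<a+1$. Some polynomial on $\mathbb R^3$ has error bound exponent $a$ and alternative exponent $b$ at the origin.*

*Proof.* Put $\gamma:=2a/(a-2)$ and $k:=a/(a+1-b)$. Then
$$k\ge\gamma>6,\qquad\frac1a+\frac1\gamma=\frac12,\qquad b-1=\frac{a(k-1)}k.$$
Choose an odd integer $m\ge k$ and define
$$\phi:=\tau^k+\tau^{k-1}y+y^m,\qquad\sigma:=\big(y^2+\tau^{2k/\gamma}\big)^{1/2},\qquad f(t,y,z):=\phi-\sigma^2z^2.$$
Write $\phi':=\partial_y\phi=\tau^{k-1}+my^{m-1}\ge0$. We have $|\phi|\lesssim\tau^k+|y|^k\lesssim\sigma^\gamma$.

*Condition $(A_a)$.* On $[f>0]$ we have $0<f\le\phi\lesssim\sigma^\gamma$. Increasing $|z|$ by $\sqrt f/\sigma$ leads into $[f\le0]$, so
$$d\le\sqrt f/\sigma\lesssim f^{1/2-1/\gamma}=f^{1/a}.\tag{5.1}$$

*Condition $(B_b)$.* On $[f>0]$ we also have $z^2<\phi/\sigma^2\lesssim\sigma^2$. Hence
$$|\partial_yf-\phi'|=2|y|z^2\lesssim\sigma^2|z|\lesssim|\partial_zf|,$$
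and so $\phi'\lesssim\|\nabla f\|$.

If $|y|\le\tau$, then $f\lesssim\tau^k$, and (5.1) gives $d^{b-1}\lesssim\tau^{k-1}\le\phi'$.

If $|y|>\tau$, then $\phi\lesssim|y|\phi'$ and $\phi'\lesssim|y|^{k-1}$. By the first inequality in (5.1),
$$d^2\le\phi/y^2\lesssim\phi'/|y|\lesssim(\phi')^{(k-2)/(k-1)}.$$
Since $1/a+1/k\le1/2$, we have $2(k-1)/(k-2)\le b-1$. Again $d^{b-1}\lesssim\phi'$.

*Exactness.* At $(t,0,0)$ with $t\downarrow0$, we have $f=\tau^k$ and $\|\nabla f\|\asymp\tau^{k-1}$. Note that $\tau^{k/a}\le\tau^{k/\gamma}\le\tau\le t$. On the ball of radius $\kappa\tau^{k/a}$ about this point, with $\kappa$ small, it follows that
$$\phi\ge\tfrac12\tau^k,\qquad\sigma^2z^2\le K\kappa^2\tau^{2k/\gamma+2k/a}=K\kappa^2\tau^k.$$
Here $\tau$ denotes its value at the centre, and $K$ does not depend on $\kappa$ or $t$. For a sufficiently small fixed $\kappa$, the ball lies in $[f>0]$. With (5.1), this gives $d\asymp\tau^{k/a}$. Thus $f\asymp d^a$ and $\|\nabla f\|\asymp d^{b-1}$ along the $t$-axis. ∎

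**Proposition 5.2.** *Let $a,b$ be rational with $3\le a\le b<a+1$. Some polynomial on $\mathbb R^6$ has error bound exponent $a$ and alternative exponent $b$ at the origin.*

*Proof.* Use coordinates $(t,s,y,\zeta)\in\mathbb R^2\times\mathbb C^2$. Choose an odd integer $m\ge b$ and define
$$\phi:=\tau^{a-3}Q_{b-a}(t,s)+s^m,\qquad f:=\phi+(2\tau-s)|y|^2+\operatorname{Re}(\zeta y^2).$$
Then $f-\phi$ is a real quadratic form in $y$, with least eigenvalue $\lambda:=2\tau-s-|\zeta|$. We have $\phi'\ge0$, and Lemma 2.3(i) gives
$$\begin{aligned}&\phi\le0&&\text{if }s\le0,\\&\phi\gtrsim s^a\ \text{ and }\ \phi'\ge\tau^{b-1}&&\text{if }0<s\le3\tau,\\&0<\phi\lesssim s\phi'\ \text{ and }\ \lambda\le-s/3&&\text{if }s>3\tau.\end{aligned}\tag{5.2}$$
The first line implies $d\le|y|+s_+$.

*Condition $(A_a)$.* Let $f>0$ and $h:=f^{1/3}$, so that $h\le f^{1/a}$. There are three cases.

- Suppose $|y|\ge h$. The function $f$ is affine in $\zeta$ with gradient of norm $|y|^2$, so $d\le f/|y|^2\le h$.
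- Suppose $\lambda\le-h$. Move $y$ by $h$ along an eigenvector for $\lambda$, with the sign that makes the linear term nonpositive. This decreases $f$ by at least $h^3$, so $d\le h$.
- Suppose $|y|<h$ and $\lambda>-h$. Then $\phi\le f+h^3=2f$. By (5.2), $s\lesssim f^{1/a}$ if $0<s\le3\tau$, and $s<3h$ if $s>3\tau$. Hence $d\le|y|+s_+\lesssim f^{1/a}$.

*Condition $(B_b)$.* Since $\|\nabla_\zeta f\|=|y|^2$ and $\partial_sf=\phi'-|y|^2$, we have
$$|y|^2+\phi'\lesssim\|\nabla f\|.$$
Also $d\le|y|+d_0$, where $d_0:=d(t,s,0,\zeta)$. By (5.2):

- if $s\le0$, then $d_0=0$;
- if $0<s\le3\tau$, then $d_0\le3\tau\lesssim(\phi')^{1/(b-1)}$;
- if $s>3\tau$, then moving $y$ from $0$ along an eigenvector for $\lambda$ gives $d_0\le\sqrt{3\phi/s}\lesssim(\phi')^{1/2}$.

As $b-1\ge2$, in all cases $d\lesssim\|\nabla f\|^{1/(b-1)}$.

*Exactness.* At $(t,\tau,0,0)$ with $t\downarrow0$, Lemma 2.3 gives $f\asymp\tau^a$, $\partial_sf\asymp\tau^{b-1}$ and $|\partial_tf|\lesssim\tau^a/t$. The other partial derivatives vanish. Since $b-1<a$, (2.2) yields $\|\nabla f\|\asymp\tau^{b-1}$.

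For a small fixed $\kappa$, both $s$ and $\lambda$ are positive on the ball of radius $\kappa\tau$ about this point, so $f>0$ there. Thus $d\asymp\tau$, and consequently $f\asymp d^a$ and $\|\nabla f\|\asymp d^{b-1}$. ∎

We can now list all pairs.

**Theorem 5.3.** *Let $a,b\ge1$, and let $\beta$ be given by (1.1). The following assertions are equivalent:*

*(i) $a$ and $b$ are the error bound and alternative exponents of an admissible function;*

*(ii) $a$ and $b$ are the error bound and alternative exponents of a polynomial on $\mathbb R^6$ at the origin;*

*(iii) either $(a,b)\in\{(1,1),(2,2)\}$, or $a$ and $b$ are rational, $a\ge2$, and $\beta(a)\le b<a+1$.*

*Proof.* The implication (ii) ⇒ (i) is trivial.

(i) ⇒ (iii). If $\nabla f(0)\ne0$, then $(C_1)$ holds and $a=b=1$. Suppose $\nabla f(0)=0$. By Lemma 2.1 and Proposition 3.1(i), the exponents are rational and $2\le a\le b<a+1$. This settles the case $a\ge3$.

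If $a=2$, the same two results give
$$b=3-2/c.\tag{5.3}$$
By Lemma 2.2(ii), either $c=2$ or $c\ge3$. Hence $b=2$ or $b\ge7/3$.

Let $2<a<3$. By Lemma 2.2(i) and (ii), the variable $z$ is absent from (2.1) and $g$ is admissible. By Proposition 3.1(i) and Lemma 2.2(iii), $g$ has the same exponents as $f$.

Suppose the cubic part of $g$ is nonzero. It is then positive at some unit vector $e$. Hence $g>0$ on $B_{\kappa s}(se)$ for some fixed $\kappa>0$ and all small $s>0$. This gives $d_g(se)\ge\kappa s$ and $g(se)\lesssim s^3$, contrary to $a<3$. Therefore $g(v)=O(\|v\|^4)$.

If $b<2+a/2$, choose $r\in\,]2,a[$ with $b\le2+r/2$. Proposition 3.2 gives $(A_r)$ for $g$, contrary to the definition of $a$. Thus $b\ge2+a/2$.

(iii) ⇒ (ii). Adding dummy variables does not change the exponents. The polynomials $x_1$ and $x_1^2$ realize $(1,1)$ and $(2,2)$, and Propositions 5.1 and 5.2 cover $a>2$.

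It remains to treat $a=2$ and $7/3\le b<3$. Put $k:=2/(3-b)\ge3$, $\varepsilon:=1-3/k$, and
$$f(t,s,z):=Q_\varepsilon(t,s)-z^2.$$
Clearly $d\le\sqrt f$ on $[f>0]$, so the error bound exponent is $2$ by Proposition 3.1(i).

On $[f>0]$ we have $s>0$ and $f\le Q_\varepsilon$. By Lemma 2.3(i),
$$f^{1-1/k}\lesssim\tau^{2+\varepsilon}\le Q_\varepsilon'\quad\text{if }s\le3\tau,\qquad f^{1-1/k}\lesssim s^2\lesssim Q_\varepsilon'\quad\text{if }s>3\tau.$$
Thus $(C_k)$ holds. On the curve $s=\tau$, $z=0$, Lemma 2.3 and (2.2) give $\|\nabla f\|\asymp\tau^{2+\varepsilon}\asymp f^{1-1/k}$. So the conventional exponent is $k$. By (5.3), the alternative exponent is $3-2/k=b$. ∎

Three consequences for the use of slope conditions follow. The first describes exact orders that neither condition can reach.

**Corollary 5.4.** *Every rational $a\in\,]2,3[$ is the error bound exponent of a polynomial. For every admissible function with such an exponent,*
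$$b\ge2+\frac a2>3\qquad\text{and}\qquad c\ge\frac{2a}{a-2}>6.$$

*Proof.* Combine Theorem 5.3 with $b\le a+1-a/c$. ∎

The second strengthens the Hölder case of [5, Corollary 5.2] for analytic functions.

**Corollary 5.5.** *If an admissible function satisfies $(B_p)$ for some $p<3$, then it admits a local error bound of order $1/2$. For each rational $p\ge3$, the implication $(B_p)\Rightarrow(A_p)$ cannot be improved, even for polynomials.*

*Proof.* By Theorem 5.3, $b<3$ forces $a\le2$, and the pair $(p,p)$ occurs for every rational $p\ge3$. ∎

The third says when the sufficient conditions are also necessary.

**Corollary 5.6.** *Let $p\ge1$. The implication $(A_p)\Rightarrow(B_p)$ holds for all admissible functions if and only if $p<2$. It holds for all admissible functions at local minimizers if and only if $p<4$. The same statements hold with $(C_p)$ in place of $(B_p)$.*

*Proof.* If $a<2$, then $\nabla f(0)\ne0$ by Proposition 3.1(i), so $a=b=c=1$. If $a<4$ at a local minimizer, then $a=b=c=2$ by Theorem 4.1.

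For $p\ge2$, choose a rational $a\in[2,p]$ with $a+1>p$, and a rational $b$ with $\max\{p,\beta(a)\}<b<a+1$. Theorem 5.3 provides a polynomial with $a\le p<b\le c$. For $p\ge4$, choose $a\ge4$ in the same way and apply Theorem 4.1 with $c:=a/(a+1-b)$. ∎

**Remark 3.**

(i) The polynomial $y^8-y^2z^2$ attains both lower bounds in Corollary 5.4. The bound on $c$ tends to $+\infty$ as $a\downarrow2$. Thus, as the true order approaches $1/2$ from below, the order certified by the conventional condition necessarily tends to zero.

(ii) These losses concern local slopes and subdifferentials. The condition on the nonlocal slope of $\varphi\circ f$ in [5, Corollary 4.2] is both necessary and sufficient, so it loses nothing.

(iii) For functions that change sign, we have determined all pairs $(a,b)$, but not all triples $(a,b,c)$. Nor do we claim that four and six are the least possible numbers of variables in Theorems 4.1 and 5.3.

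## References

[1] Amdeberhan T, Ha TH. Optimal Łojasiewicz–Simon exponents and the intrinsic singularities of analytic functionals. arXiv:2609.29918; 2026.

[2] Azé D, Corvellec JN. Nonlinear error bounds via a change of function. J Optim Theory Appl. 2017;172:9–32.

[3] Bochnak J, Risler JJ. Sur les exposants de Łojasiewicz. Comment Math Helv. 1975;50:493–507.

[4] Corvellec JN, Motreanu VV. Nonlinear error bounds for lower semicontinuous functions on metric spaces. Math Program. 2008;114:291–319.

[5] Cuong ND, Kruger AY. Error bounds revisited. arXiv:2012.03941; 2020.

[6] van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J. 1996;84:497–540.

[7] Feehan PMN. On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. Calc Var Partial Differential Equations. 2020;59:87.

[8] Fefferman C, Phong DH. On positivity of pseudo-differential operators. Proc Natl Acad Sci USA. 1978;75:4673–4674.

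[9] García Barroso E, Krasiński T, Płoski A. The Łojasiewicz numbers and plane curve singularities. Ann Polon Math. 2005;87:127–150.

[10] Gwoździewicz J. The Łojasiewicz exponent of an analytic function at an isolated zero. Comment Math Helv. 1999;74:364–375.

[11] Josz C, Ouyang W. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553; 2026.

[12] Kruger AY, López MA, Yang X, Zhu J. Hölder error bounds and Hölder calmness with applications to convex semi-infinite optimization. Set-Valued Var Anal. 2019;27:995–1023.

[13] Liu R, Pan S, Wu Y, Yang X. An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119; 2022.

[14] Łojasiewicz S. Ensembles semi-analytiques. Bures-sur-Yvette: IHÉS; 1965.

[15] Pham TS. Local minimizers of semi-algebraic functions from the viewpoint of tangencies. SIAM J Optim. 2020;30:1777–1794.

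[16] Rebjock Q, Boumal N. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096; 2023.

[17] Yao JC, Zheng XY. Error bound and well-posedness with respect to an admissible function. Appl Anal. 2016;95:1070–1087.
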